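\documentclass[12pt,reqno]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\PRS}{\mathrm{PRS}}
\newcommand{\SZK}{\mathsf{SZK}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title[Quantum Encryption from Planted Random Subhypergraphs]{Quantum Public-Key Encryption from \\ Large Planted Random Subhypergraphs}
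\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The planted random subgraph problem of Abram et al.\ (TCC 2023) was extended to $r$-uniform hypergraphs by Bogdanov et al.\ (TCC 2024). Its input is a random hypergraph $G$ on $n$ vertices and a randomly relabeled induced subhypergraph $H$ on $k$ vertices. Both works apply it to secret sharing and private simultaneous messages.

\smallskip

We show that for every fixed $r \geq 3$ the problem behaves like an isomorphism problem when $\log(n/k) = O((\log n)^{1-1/(r-1)})$. In this range, unconditionally, detecting and finding $H$ both reduce to statistical zero knowledge. If finding $H$ is hard for polynomial-size quantum circuits for one such $k$, there is public-key encryption with classical keys and quantum ciphertexts. The same conclusion follows from a quasipolynomial hardness assumption in the original range $k = n^{1-\epsilon}$. If, in the first range, polynomial-size classical circuits find $H$ with negligible probability, there are multi-collision-resistant hash functions.

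\smallskip

These assumptions are not known to follow from the original conjecture. As evidence for them we prove that, for $k=o(n)$, polynomials of any degree fail to detect $H$ if their monomials have treewidth at most $c_r(\log(n/k))^{1/(r-1)}$.
\end{abstract}

\maketitle

\section{Introduction}

The planted clique problem~\cite{Jer92,Kuc95} asks for a $k$-clique hidden in a random $n$-vertex graph. It is solvable in polynomial time when $k = \Omega(\sqrt n)$~\cite{AKS98} and is conjectured to be hard when $k = o(\sqrt n)$. Such problems readily give one-way functions~\cite{JP00}. Public-key cryptography has been much harder to extract from them. The schemes that use a planted subgraph as a trapdoor~\cite{ABW10,BKR23,GHJS25} protect the ciphertext with a second assumption, about local generators or noisy linear equations. Ghosal et al.~\cite{GHJS25} ask which further conjectures give public-key encryption without such help.

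Abram et al.~\cite{ABIKN23} proposed to plant a random graph in place of the clique. Bogdanov, Jones, Rosen and Zadik~\cite{BJRZ24} extended the model to hypergraphs. An $r$-uniform hypergraph on $[n]$ is a map $G\colon \binom{[n]}{r} \to \{\pm 1\}$. For an injection $\psi\colon [a] \to [n]$, let $G[\psi]$ be the hypergraph $e \mapsto G(\psi(e))$ on $[a]$.

\begin{definition}[Planted random subhypergraph problem $\PRS_r(n,k)$]
In a \emph{planted} pair $(H,G)$, the hypergraph $G$ on $[n]$ is uniformly random and $H = G[\phi]$ for a uniformly random injection $\phi\colon [k] \to [n]$. In a \emph{null} pair, $H$ and $G$ are uniform and independent. An algorithm \emph{solves} a planted pair if it outputs an embedding, that is, an injection $\psi$ with $G[\psi] = H$.
\end{definition}

The planted random subgraph conjecture says that planted and null pairs are indistinguishable in polynomial time for $k \leq n^{1-\Omega(1)}$. Bogdanov et al.\ proved this for low-degree distinguishers and every constant $r$. In both papers, the benefit of planting more than $\sqrt n$ vertices is a constant-factor saving in communication. We ask:
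\begin{center}
\emph{does hiding almost $n$ vertices give new kinds of cryptography?}
\end{center}
We show that it does for hypergraphs. All logarithms are in base two. Call a polynomial-time computable function $k = k(n) \leq n$ \emph{$r$-large} if
\[ \log(n/k) = O\bigl((\log n)^{1-1/(r-1)}\bigr). \]
For $r = 3$ this allows $k = n/2^{\sqrt{\log n}}$. For $r = 101$ it allows $k = n^{1-\epsilon}$ with $\epsilon = (\log n)^{-0.01}$. We use either one of two assumptions. Both concern only the search problem, with constant success probability.

\begin{assumption}[Polynomial hardness for large $k$]\label{as:A}
For some $r \geq 3$ and some $r$-large $k$, every polynomial-size family of quantum circuits solves $\PRS_r(n,k)$ with probability less than $1/2$ for all large $n$.
\end{assumption}

\begin{assumption}[Quasipolynomial hardness for $k=n^{1-\epsilon}$]\label{as:B}
For some $r \geq 3$ the following holds. For every $C$ there is a constant $\epsilon \in \{1/2,1/3,\dots\}$ such that quantum circuits of size $n^{C\epsilon(\log n)^{1/(r-1)}}$ solve $\PRS_r(n,\lceil n^{1-\epsilon}\rceil)$ with probability less than $1/2$ for all large $n$.
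\end{assumption}

\subsection{Public-key encryption}

Our main application is that either assumption, on its own, gives public-key encryption with classical keys and quantum ciphertexts. The public key is a list of planted pairs and the secret key is the list of their embeddings. As far as we know, no scheme of this kind was previously based solely on finding a planted subgraph in a uniformly random graph or hypergraph.

The closest earlier work is that of Hhan, Morimae and Yamakawa~\cite{HMY23}, who build this primitive from pseudorandom group actions. See also~\cite{GA26} for one-way actions. Their scheme uses the claw-free functions that Brassard and Yung~\cite{BY90} associate with an isomorphism problem. We take from~\cite{HMY23} the idea of storing the message in the relative phase of a claw. We also follow their use of the equivalence between distinguishing and swapping, due to Aaronson, Atia and Susskind~\cite{AAS20}.

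Their theorem does not apply to $\PRS_r$. When $k<n$ there is no group action relating $H$ to $G$, and when $k=n$ random instances are easy (see~\cite{BES80} for graphs). Our contribution is to find a regime in between. There, enough of the isomorphism structure survives to decrypt, while the problem still appears to be hard.

\subsection{Zero knowledge, refutation and hashing}

The same structure has classical consequences. For $r$-large $k$ we prove, with no assumption, that detection lies in the class $\SZK$ of problems with statistical zero-knowledge proofs, and that search reduces to this class. Graph isomorphism is the standard member of $\SZK$~\cite{GMW91}, whereas induced subgraph isomorphism is $\mathsf{NP}$-complete in general. It follows that almost every null pair has a polynomial-size certificate, checked by a nonuniform verifier, that $H$ does \emph{not} embed in $G$. This is an analogue of the Feige--Kim--Ofek witnesses for random formulas~\cite{FKO06}.

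We also obtain multi-collision-resistant hash functions~\cite{BDRV18,BKP18,KNY18}, assuming that for some $r$-large $k$ efficient classical search succeeds with negligible probability. Such functions give constant-round statistically hiding commitments~\cite{BDRV18}, which have no fully black-box construction from one-way permutations~\cite{HHRS15}.

\subsection{Lower bounds for polynomials}

To assess the assumptions we use a version of the low-degree method that tracks the cost of evaluation. A monomial in the entries of $G$ is $\chi_\alpha(G) = \prod_{e \in \alpha} G(e)$, where $\alpha$ is a set of hyperedges. Its \emph{width} is the treewidth of the graph that joins two vertices when they lie in a common member of $\alpha$. Edge counts have bounded width. So do the path, cycle and tree counts that model spectral and message-passing algorithms (see e.g.~\cite{MWXY24}), however large their degree. Dynamic programming over a pattern of width $t$ uses tables of size about $n^t$.

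We prove that detection requires width $\Omega((\log(n/k))^{1/(r-1)})$. This suggests, but does not prove, that the complexity of $\PRS_r(n,k)$ is
\begin{equation}\label{eq:predicted}
n^{\Omega((\log(n/k))^{1/(r-1)})}.
\end{equation}
That bound for quantum circuits would imply Assumption~\ref{as:A}. It would also imply Assumption~\ref{as:B}, because $\epsilon^{1/(r-1)}/\epsilon \to \infty$ as $\epsilon \to 0$ when $r \geq 3$.

\section{Our result}\label{sec:main}

Throughout, $r \geq 3$ is fixed, $n$ is sufficiently large, and $\sqrt n \leq k \leq n$. Implicit constants may depend on $r$. Write $(n)_w = n(n-1)\cdots(n-w+1)$. Let $s$ be the least integer with $\binom{s}{r-1} \geq 12r\log n$, and set
\begin{equation}\label{eq:params}
w = 2s = \Theta\bigl((\log n)^{1/(r-1)}\bigr), \qquad
\Lambda = \frac{(n)_w}{(k)_w} \leq \Bigl(\frac{2n}{k}\Bigr)^w .
\end{equation}
If $k$ is $r$-large then $\Lambda = n^{O(1)}$.

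In the \emph{Statistical Difference} problem one is given two sampling circuits. The task is to decide whether their output distributions are at statistical distance less than $1/3$ or more than $2/3$.

\begin{theorem}\label{thm:szk}
The following hold unconditionally.
\begin{enumerate}
\item In time $\poly(n,\Lambda)$, any pair $(H,G)$ on $k$ and $n$ vertices can be mapped to two sampling circuits with the following property. Their distance is less than $1/3$ if $H$ embeds in $G$. It equals $1$ if $H$ and $G$ have no common induced subhypergraph on $w$ vertices. A null pair is in the second case with probability at least $1-n^{-10w}$.
\item With an oracle for Statistical Difference, $\PRS_r(n,k)$ can be solved in time $\poly(n,\Lambda)$ with probability at least $1-1/n$.
\end{enumerate}
If $k$ is $r$-large, the promise problem in \textup{(1)} is in $\SZK$. Moreover, there is then a polynomial-size nondeterministic circuit that rejects whenever $H$ embeds in $G$ and accepts a $1-n^{-10w}$ fraction of null pairs.
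\end{theorem}

\begin{theorem}\label{thm:pke}
Under Assumption~\ref{as:A} or Assumption~\ref{as:B}, there is a public-key bit encryption scheme with classical polynomial-time key generation, quantum polynomial-time encryption and decryption, and negligible decryption error. Its ciphertexts are quantum states. Given the public key, polynomial-size quantum circuits have negligible advantage in distinguishing encryptions of $0$ and $1$.
\end{theorem}

\begin{theorem}\label{thm:hash}
Let $k$ be $r$-large. Assume that polynomial-size classical circuits solve $\PRS_r(n,k)$ with probability $n^{-\omega(1)}$. Then there are $t = n^{o(1)}$ and an efficiently samplable and computable family of functions $\{0,1\}^n \to \{0,1\}^{n-\lfloor \log n\rfloor}$ for which polynomial-size classical circuits find $t$ distinct inputs with a common image with probability $n^{-\omega(1)}$.
\end{theorem}

For fixed $H$, let $\mathbb{P}_H$ be the planted distribution of $G$ and let $\mathbb{Q}$ be the uniform distribution. Define
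\[ \mathcal{LR}_t(H) = \sup_p \frac{\E_{\mathbb{P}_H}[p] - \E_{\mathbb{Q}}[p]}{\sqrt{\mathrm{Var}_{\mathbb{Q}}[p]}}. \]
Here $p$ ranges over nonconstant linear combinations of monomials of width at most $t$. The degree is unrestricted and the coefficients may depend on $H$.

\begin{theorem}\label{thm:width}
Let $t \geq r-1$ and $\theta = (k/n)\,2^{\binom{t}{r-1}+t+3}$. If $\theta \leq 1/2$ then $\E_H\, \mathcal{LR}_t(H)^2 \leq 2\theta^r$. In particular, there is $c_r>0$ such that this expectation is $o(1)$ whenever $k=o(n)$ and $t \leq c_r(\log(n/k))^{1/(r-1)}$.
\end{theorem}

The results have the following limits.
\begin{enumerate}
\item \textbf{Arity:} The method gives nothing for graphs. For $r=2$ we would have $w=\Theta(\log n)$, and $\Lambda$ would be as large as~\eqref{eq:predicted}.
\item \textbf{Assumptions:} We do not derive our assumptions from polynomial hardness at constant $\epsilon$. Assumption~\ref{as:A} takes a larger $k$ and Assumption~\ref{as:B} a larger running time.
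\item \textbf{Evidence:} The evidence concerns width. The heuristic that equates degree $D$ with time $2^{\tilde O(D)}$~\cite{Hop18} does not support either assumption; see the end of Section~\ref{sec:width}.
\item \textbf{Primitives:} We do not obtain classical ciphertexts or ordinary collision resistance.
\end{enumerate}

\subsection{Our proof}

Let $[n]_w$ be the set of $w$-tuples of distinct elements of $[n]$, viewed as injections $[w] \to [n]$. The \emph{type} of $u \in [n]_w$ in $G$ is the labeled hypergraph $G[u]$. A \emph{claw} of $(H,G)$ is a pair
\[ (v,u) \in [k]_w \times [n]_w \quad\text{with}\quad H[v] = G[u]. \]
A type has $\binom{w}{r}$ bits, while a tuple has about $w\log n$. Our choice of $w$ makes the former much larger. As a result, a null pair almost never has a claw. In almost every planted pair, any one claw reveals an embedding.

Planted pairs nevertheless have many claws, since $(v,\phi\circ v)$ is one for every $v$. Thus a $1/\Lambda$ fraction of all tuples of $G$ have a partner in $H$. The distributions of types in $H$ and in $G$ overlap in mass at least $1/\Lambda$, and the holder of $\phi$ can move between partners. All our constructions amplify this overlap at cost $\poly(n,\Lambda)$.

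To see why this cost is affordable, put $x = \log(n/k)$ and $y = \log n$. Up to constants, the logarithm of $\Lambda$ and the logarithm of~\eqref{eq:predicted} are
\[ x\,y^{1/(r-1)} \qquad\text{and}\qquad y\,x^{1/(r-1)}. \]
They coincide for $r=2$. For $r \geq 3$ the second exceeds the first by the factor $(y/x)^{1-1/(r-1)}$. This factor is unbounded exactly when $k = n^{1-o(1)}$. So the argument needs both features of the problem studied in~\cite{BJRZ24}: higher arity, and $k$ far above $\sqrt n$.

\section{Proof of Theorem~\ref{thm:szk}}

We begin with two propositions about claws, which are used again in Section~\ref{sec:crypto}. A claw $(v,u)$ of a planted pair is \emph{stray} if $u \neq \phi\circ v$. The first proposition says that stray claws are rare.

\begin{proposition}\label{prop:stray}
If $u,u' \in [n]_w$ differ in $d$ positions, then $\Pr_G[G[u]=G[u']] \leq n^{-6d}$. With probability at least $1-1/n$, a planted pair has at most $(k)_w\,n^{-3}$ stray claws.
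\end{proposition}

The second says that every claw, stray or not, gives away an embedding.

\begin{proposition}\label{prop:rigid}
There is a deterministic polynomial-time algorithm $\mathrm{Ext}$ such that, with probability at least $1-3n^{-s}$ over $(G,\phi)$, both of the following hold.
\begin{enumerate}
\item For every claw $(v,u)$, the output of $\mathrm{Ext}(H,G,v,u)$ is an embedding of $H$ in $G$.
\item No type is shared by more than $(8s)^s$ tuples of $G$.
\end{enumerate}
\end{proposition}

We also use the following known results.

\begin{fact}\label{fact:szk}
Statistical Difference is complete for $\SZK$, and $\SZK$ is closed under complement and polynomial-time many-one reductions~\cite{SV03}. Also $\SZK \subseteq \mathsf{AM} \cap \mathsf{coAM}$~\cite{For87,AH91}, and $\mathsf{AM} \subseteq \mathsf{NP}/\poly$. All of these are classes of promise problems.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:szk}]
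For distributions $D_0,D_1$ let $\ov(D_0,D_1) = \sum_K \min\{D_0(K),D_1(K)\}$. This is one minus their statistical distance. We amplify it with the XOR construction of~\cite{SV03}. Let $D_b^{\oplus T}$ choose random bits $b_1,\dots,b_T$ of parity $b$ and output independent samples of $D_{b_1},\dots,D_{b_T}$. Then $D_0^{\oplus T}-D_1^{\oplus T} = 2\bigl((D_0-D_1)/2\bigr)^{\otimes T}$, so the distance between these two distributions is
\begin{equation}\label{eq:xor}
(1-\ov(D_0,D_1))^T.
\end{equation}
To sample from a set of $N$ tuples with fair coins, reduce a random $\lceil \log N\rceil$-bit integer modulo $N$ and decode it in mixed radix. Every tuple then has probability between $1/(2N)$ and $2/N$.

\emph{Part (1).} Let $D_0$ be the distribution of $H[v]$ and $D_1$ that of $G[u]$, where $v \in [k]_w$ and $u \in [n]_w$ are sampled as above. Suppose $H$ embeds in $G$. Then each type $K$ has probability at least $|\{v : H[v]=K\}|/(2(n)_w)$ under both distributions. Hence $\ov(D_0,D_1) \geq 1/(2\Lambda)$. With $T=\lceil 4\Lambda\rceil$, the distance~\eqref{eq:xor} is at most $e^{-2}<1/3$.

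If there is no common induced subhypergraph on $w$ vertices, the overlap is $0$ and the distance is $1$. Finally, $\binom wr = \frac wr\binom{w-1}{r-1} \geq 12w\log n$. So a null pair has a claw with probability at most $n^{2w}2^{-\binom wr} \leq n^{-10w}$.

\emph{Part (2).} For each $x \in [k]$ and $z \in [n]$, define $D_0,D_1$ in the same way, but using only tuples with $v_1=x$ and $u_1=z$. Put $\Lambda' = (n-1)_{w-1}/(k-1)_{w-1}$, so that $1 \leq \Lambda' \leq \Lambda$. Let $T = \lceil 4\Lambda'\rceil \leq 5\Lambda'$.

If $z=\phi(x)$, the preceding argument gives overlap at least $1/(2\Lambda')$. The distance~\eqref{eq:xor} is then less than $1/3$.

If $z \neq \phi(x)$, every claw with $v_1=x$ and $u_1=z$ is stray. The overlap is at most the probability that the sampled $u$ belongs to such a claw. On the event of Proposition~\ref{prop:stray}, this is at most
\[ \frac{2(k)_w\,n^{-3}}{(n-1)_{w-1}} \leq \frac{2}{n^2\Lambda'}. \]
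The distance~\eqref{eq:xor} is then at least $1-10/n^2 > 2/3$. So on this event the $kn$ oracle answers determine $\phi$.

The claims for $r$-large $k$ follow from part (1) and Fact~\ref{fact:szk}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stray}}

\begin{proof}
Call $e \in \binom{[w]}{r}$ \emph{active} if the sets $u(e)$ and $u'(e)$ differ. Let $i$ be a position with $u_i \neq u'_i$. At most one position $j$ has $u_j=u'_i$, and such a $j$ differs from $i$. Every $e$ that contains $i$ and avoids this $j$ is active. There are at least $\binom{w-2}{r-1} \geq 12r\log n$ such sets. Each $e$ is counted for at most $r$ positions $i$, so at least $12d\log n$ sets are active.

Form a graph on $\binom{[n]}r$ by joining $u(e)$ to $u'(e)$ for each active $e$. The map $e \mapsto u(e)$ is injective, so this graph has at least $12d\log n$ non-isolated vertices. It therefore contains a forest with at least $6d\log n$ edges. If $G[u]=G[u']$, then $G$ takes equal values at the two ends of each forest edge. These events are independent and each has probability $1/2$. This proves the first claim.

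Now fix $\phi$ and $v$. At most $\binom wd n^d$ tuples differ from $\phi\circ v$ in exactly $d$ positions. The expected number of stray claws is thus at most
\[ (k)_w \sum_{d \geq 1}\binom wd n^{-5d} = (k)_w\bigl((1+n^{-5})^w-1\bigr) \leq (k)_w\,n^{-4}. \]
Markov's inequality gives the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

We identify vertices by their adjacencies to a few seeds, as is standard for random graph isomorphism~\cite{BES80}. The claw may be chosen by an adversary, so the identification must work for every set of seeds.

\begin{proof}
The \emph{link} of a vertex $z \notin A$ on a set $A$ is the string $(G(e\cup\{z\}))_{e \in \binom{A}{r-1}}$. For fixed $A$, the links of the vertices outside $A$ are independent and uniform. We show that each of the following fails with probability at most $n^{-s}$.
\begin{enumerate}
\item[(R1)] Any two tuples of $G$ with the same type agree in at least $s$ positions.
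\item[(R2)] For every $A \subseteq [n]$ of size $s$, no link on $A$ belongs to more than $2s$ vertices, and at most $4s$ vertices share their link on $A$ with another vertex.
\item[(R3)] For every $B \subseteq \phi([k])$ with $|B| \geq k-4s$, all links on $B$ are distinct.
\end{enumerate}

A pair of tuples violating (R1) differs in more than $s$ positions. By Proposition~\ref{prop:stray}, such a pair exists with probability at most $n^{2w}n^{-6s} = n^{-2s}$.

For (R2), fix $A$ and reveal the links in order. Call a vertex a \emph{repeat} if its link has appeared before. Whatever the earlier links are, this has probability at most $n\cdot n^{-12r} \leq n^{-2}$. So there are $2s$ or more repeats with probability at most $n^{2s}n^{-4s}=n^{-2s}$. If there are fewer than $2s$ repeats, both claims hold for $A$. Take a union bound over the at most $n^s$ sets $A$.

For (R3), there are at most $(n+1)^{4s}$ sets $B$, and a link on $B$ has at least $k-4s$ bits. The failure probability is at most $(n+1)^{4s}\,n^2\,2^{-(k-4s)}$. This is less than $n^{-s}$ because $k \geq \sqrt n$.

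Assume from now on that (R1)--(R3) hold.

\emph{Part (1).} The algorithm tries every $I \subseteq [w]$ of size $s$. There are at most $2^w=n^{o(1)}$ such sets. It starts from the partial map $\psi(v_i)=u_i$, $i \in I$, and performs two rounds of extension. In a round, let $X$ be the current domain. A \emph{candidate} for $x \notin X$ is a vertex $z \notin \psi(X)$ with
\[ H(e\cup\{x\}) = G(\psi(e)\cup\{z\}) \quad\text{for all } e \in \tbinom{X}{r-1}. \]
All vertices with exactly one candidate are simultaneously mapped to their candidates. The choice of $I$ is abandoned if $\psi$ ceases to be injective. The algorithm outputs the first $\psi$ that is an embedding of $H$.

The tuples $u$ and $\phi\circ v$ have the same type in $G$. By (R1), for some $I$ the initial map agrees with $\phi$. As long as $\psi$ agrees with $\phi$, the vertex $\phi(x)$ is a candidate for $x$, so no wrong assignment is made. By (R2), the first round leaves at most $4s$ vertices unassigned. By (R3), the second round assigns all of them. Hence an embedding is found.

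\emph{Part (2).} Fix $u$ and let $u'$ have the same type. By (R1) they agree on some set $I$ of $s$ positions, and there are at most $4^s$ choices for $I$. For each of the $s$ positions $i \notin I$, the vertices $u'_i$ and $u_i$ have the same link on $u(I)$. By (R2) there are at most $2s$ choices for $u'_i$. The total is at most $4^s(2s)^s=(8s)^s$.
\end{proof}

\section{Cryptographic applications}\label{sec:crypto}

We treat uniform sampling from a finite interval, and preparation of the uniform superposition over it, as exact. With fair coins and a fixed gate set, the error can be made exponentially small at polynomial cost. Mixed-radix decoding is an efficient bijection with an efficient inverse, so the same applies to $[k]_w$ and $[n]_w$.

\subsection{Public-key encryption}

For a pair $\kappa=(H,G)$ and a bit $b$, define
\begin{equation}\label{eq:state}
\ket{\Psi_b} = \frac{1}{\sqrt{2(k)_w}}\sum_{v \in [k]_w}\ket{0,v}\ket{H[v]}
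+ \frac{(-1)^b}{\sqrt{2(n)_w}}\sum_{u \in [n]_w}\ket{1,u}\ket{G[u]}.
\end{equation}
The tuples $v$ and $u$ are stored in the same register, as elements of $[n]^w$. This state can be prepared from $\kappa$ and $b$ in polynomial time. Let $\rho_b(\kappa)$ be the mixed state that remains when the last register, which holds the type, is discarded.

\begin{construction}\label{cons:pke}
Encryption with parameters $n,k,L$. Let $T = 2L\lceil\Lambda\rceil$.
\begin{enumerate}
\item The public key consists of $L$ independent planted pairs $\kappa_1,\dots,\kappa_L$. The secret key consists of their injections $\phi_1,\dots,\phi_L$, each extended arbitrarily to a permutation of $[n]$.
\item To encrypt $b$, choose random bits $b_1,\dots,b_L$ of parity $b$. For each $i$, send $T$ independent copies of $\rho_{b_i}(\kappa_i)$.
\item To decrypt, process each copy in block $i$ as follows. Conditioned on the first qubit being $0$, apply $\phi_i$ to every entry of the tuple. Then measure the first qubit in the Hadamard basis. Take the majority of the outcomes in each block, and output the parity of these majorities.
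\end{enumerate}
\end{construction}

All three algorithms run in time $\poly(n,\Lambda,L)$. To check correctness, apply the controlled permutation to~\eqref{eq:state}. Since $H[v]=G[\phi\circ v]$, the result is $(\ket0\ket{\xi_0}+(-1)^b\ket1\ket{\xi_1})/\sqrt2$, where
\[ \ket{\xi_0} = \frac{1}{\sqrt{(k)_w}}\sum_{v \in [k]_w}\ket{\phi\circ v}\ket{G[\phi\circ v]}, \qquad
\ket{\xi_1} = \frac{1}{\sqrt{(n)_w}}\sum_{u \in [n]_w}\ket{u}\ket{G[u]}. \]
These are unit vectors with inner product $\Lambda^{-1/2}$. Discarding the type does not affect measurements of the other registers. So each measurement in block $i$ returns $b_i$ with probability $(1+\Lambda^{-1/2})/2$. By Hoeffding's inequality, the decryption error is at most
\[ L\,e^{-T/(2\Lambda)} \leq Le^{-L}. \]

We turn to security. The first step converts a distinguisher for one copy into a claw finder. It uses the reflection of~\cite{AAS20}.

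\begin{proposition}\label{prop:swap}
Let $\kappa$ have at most $2(n)_w$ claws. Suppose a quantum circuit $B$ distinguishes $\rho_0(\kappa)$ from $\rho_1(\kappa)$ with advantage $\eta$. Then a procedure that runs $B$ once forward and once backward finds a claw of $\kappa$ with probability at least $\eta^2/2$.
\end{proposition}

\begin{proof}
Write $B$ as a unitary $U$, acting on its input and on ancillas in state $\ket{\mathbf 0}$, followed by a measurement of one qubit. Let $Z$ be the Pauli $Z$ operator on that qubit. The operator $V=U^\dagger ZU$ is unitary and Hermitian. On input $\rho$, the circuit outputs $1$ with probability $\frac12-\frac12\mathrm{tr}\bigl(V(\rho\otimes\ket{\mathbf 0}\bra{\mathbf 0})\bigr)$.

The procedure picks a uniform $v \in [k]_w$, applies $V$ to $\ket{0,v}\ket{\mathbf 0}$, and measures the tuple register to obtain $u$. It outputs $(v,u)$. Let $\mathcal C$ be the set of claws and put $a_{vu} = \bra{1,u,\mathbf 0}V\ket{0,v,\mathbf 0}$. The success probability $p$ satisfies
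\[ p \geq \frac{1}{(k)_w}\sum_{(v,u)\in\mathcal C}|a_{vu}|^2. \]

In~\eqref{eq:state}, only the cross terms between the two sums depend on $b$. A cross term survives the partial trace exactly when the two types agree. Therefore
\[ \rho_0(\kappa)-\rho_1(\kappa) = \frac{1}{\sqrt{(k)_w(n)_w}}\sum_{(v,u)\in\mathcal C}\bigl(\ket{0,v}\bra{1,u}+\ket{1,u}\bra{0,v}\bigr). \]
By Cauchy--Schwarz,
\[ \eta = \frac{\bigl|\sum_{(v,u)\in\mathcal C}\mathrm{Re}\,a_{vu}\bigr|}{\sqrt{(k)_w(n)_w}}
\leq \sqrt{\frac{|\mathcal C|}{(n)_w}}\cdot\sqrt p \leq \sqrt{2p}. \qedhere \]
\end{proof}

The second step shows that an attack on the scheme solves most planted pairs. The averaging follows Yao's amplification of weak one-way functions~\cite{Yao82}.

\begin{proposition}\label{prop:security}
Suppose a quantum circuit of size $S$, given the public key of Construction~\ref{cons:pke}, distinguishes encryptions of $0$ and $1$ with advantage $\delta \geq 2(7/8)^L$. Then a quantum circuit of size $(Sn\Lambda L/\delta)^{O(1)}$ solves $\PRS_r(n,k)$ with probability more than $1/2$. The exponent depends only on $r$.
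\end{proposition}

\begin{proof}
For a fixed public key $(\kappa_1,\dots,\kappa_L)$, let $\Delta$ be the adversary's acceptance probability on encryptions of $0$ minus that on encryptions of $1$. Then $\E|\Delta| \geq \delta$.

For each $i$, we define a distinguisher $B_i$ for one copy of $\rho_b(\kappa_i)$. It chooses independent uniform bits $b_j$ for $j \neq i$ and prepares those blocks honestly. It chooses a uniform $\tau \in [T]$. It fills block $i$ with $\tau-1$ copies of $\rho_1(\kappa_i)$, then its own input, then $T-\tau$ copies of $\rho_0(\kappa_i)$. It runs the adversary and flips the answer if $\bigoplus_{j\neq i}b_j=1$. The differences telescope over $\tau$, so $B_i$ has advantage exactly $|\Delta|/T$ for every fixed public key. Note that $B_i$ uses no secret key.

Let $Y_i$ be the set of pairs $\kappa$ for which $\E\bigl[|\Delta| \bigm| \kappa_i=\kappa\bigr] < \delta/(2L)$. The $\kappa_i$ are independent and $|\Delta| \leq 1$, so
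\[ \delta \leq \E|\Delta| \leq L\cdot\frac{\delta}{2L}+\prod_{i=1}^L\Pr[\kappa_i\notin Y_i]. \]
The product is thus at least $\delta/2 \geq (7/8)^L$. Fix an $i$ with $\Pr[\kappa_i \in Y_i] \leq 1/8$.

Given a planted pair $\kappa$, the solver performs $\lceil 24L^2T^2/\delta^2\rceil$ independent trials. In each trial it sets $\kappa_i=\kappa$, samples the other pairs, and applies Proposition~\ref{prop:swap} to $B_i$. If a trial returns a claw, it runs $\mathrm{Ext}$ on that claw.

Suppose that $\kappa \notin Y_i$ and that the events of Propositions~\ref{prop:stray} and~\ref{prop:rigid} hold. Then $\kappa$ has at most $2(k)_w \leq 2(n)_w$ claws. By Jensen's inequality, each trial finds one with probability at least
\[ \frac{\E[\Delta^2 \mid \kappa_i=\kappa]}{2T^2} \geq \frac{\delta^2}{8L^2T^2}. \]
So some trial succeeds with probability at least $1-e^{-3}$, and $\mathrm{Ext}$ then returns an embedding. The total failure probability is at most $1/8+1/n+3n^{-s}+e^{-3}<1/2$.
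\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pke}]
Under Assumption~\ref{as:A}, use Construction~\ref{cons:pke} with security parameter $n$ and $L=n$. Since $\Lambda=n^{O(1)}$, the scheme runs in polynomial time. Suppose a polynomial-size adversary has advantage $n^{-O(1)}$ for infinitely many $n$. Proposition~\ref{prop:security} gives a polynomial-size solver for infinitely many $n$, contradicting the assumption.

Under Assumption~\ref{as:B}, we combine several values of $\epsilon$. Let $\lambda$ be the security parameter. For $2 \leq j \leq \lceil\log\log\lambda\rceil$, define $n_j$, $k_j$ and $N_j$ by
\[ \log n_j = \bigl\lceil (j\log\lambda)^{(r-1)/r}\bigr\rceil, \qquad
k_j = \lceil n_j^{1-1/j}\rceil, \qquad
N_j = n_j^{(\log n_j)^{1/(r-1)}/j}. \]
For large $\lambda$ we have $n_j \leq \lambda \leq N_j \leq \lambda^2$ for all these $j$. By~\eqref{eq:params}, the value of $\Lambda$ for $(n_j,k_j)$ is at most $n_jN_j^{O(1)} = \lambda^{O(1)}$, with an exponent independent of $j$.

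Split the message into random bits with the right parity, one for each $j$. Encrypt the $j$-th bit by Construction~\ref{cons:pke} with parameters $n_j$, $k_j$ and $L=\lambda$, using independent keys. This scheme runs in time $\poly(\lambda)$ and has negligible decryption error.

Suppose a polynomial-size adversary has advantage $\lambda^{-O(1)}$ for infinitely many $\lambda$. It gives an adversary against any one component, with the same advantage: generate the other keys, encrypt random bits under them, and flip the answer if those bits have odd parity. By Proposition~\ref{prop:security}, there is a constant $C$, independent of $j$, with the following property. For every fixed $j \geq 2$ and infinitely many $\lambda$, a circuit of size $\lambda^C \leq N_j^C$ solves $\PRS_r(n_j,k_j)$ with probability more than $1/2$. As $n_j \to \infty$ with $\lambda$, Assumption~\ref{as:B} fails for this $C$ and every $\epsilon=1/j$. This is a contradiction.
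\end{proof}

\subsection{Multi-collision-resistant hashing}

Take many random subhypergraphs of a single $G$. Together they have more tuples than $G$, but all their types occur in $G$. We compress the types with a hash function of limited independence, as Berman et al.~\cite{BDRV18} do in their construction from entropy approximation. Let
\[ \ell = \lceil\log (n)_w\rceil+1, \qquad M = 4n\lceil\Lambda\rceil, \qquad t = 2\ell\,(8s)^s. \]
Then $2(n)_w \leq 2^\ell < 4(n)_w$. Also $t=n^{o(1)}$, because $s=O(\sqrt{\log n})$.

\begin{construction}\label{cons:hash}
Sample a uniform $G$ and independent uniform injections $\phi_1,\dots,\phi_M$ from $[k]$ to $[n]$. Sample a $2\ell$-wise independent function $h$ from types to $\{0,1\}^\ell$. Publish $h$ and the hypergraphs $H_j=G[\phi_j]$. The hash function is
\[ F(j,v) = h(H_j[v]), \qquad (j,v) \in [M]\times[k]_w. \]
\end{construction}

The domain has $M(k)_w \geq 4n(n)_w > n2^\ell$ elements. By mixed-radix decoding we restrict $F$ to a copy of $\{0,1\}^{\ell+\lfloor\log n\rfloor}$. We then pad the input to $n$ bits, copying the extra bits to the output. This gives the lengths in Theorem~\ref{thm:hash}. Any $t$ colliding inputs of the padded function give $t$ colliding inputs of $F$. For $r$-large $k$, sampling and evaluation take polynomial time.

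\begin{proof}[Proof of Theorem~\ref{thm:hash}]
At most $2^{\ell-1}$ types occur in $G$, and $h$ is independent of $G$. The probability that some $2\ell$ of these types have the same image under $h$ is at most
\[ 2^\ell\cdot(2^{\ell-1})^{2\ell}\cdot 2^{-2\ell^2} = 2^{-\ell}. \]
Call the key \emph{good} if this does not happen and the event of Proposition~\ref{prop:rigid} holds for every $(G,\phi_j)$. The key fails to be good with probability at most $2^{-\ell}+3Mn^{-s}=n^{-\omega(1)}$.

Consider $t$ distinct inputs that collide under a good key. They have fewer than $2\ell$ distinct types, so more than $(8s)^s$ of them share one type. Inputs with the same index $j$ correspond to distinct tuples $\phi_j\circ v$ of $G$. By Proposition~\ref{prop:rigid}(2), these inputs cannot all have the same index. So the collision contains inputs $(j,v)$ and $(j',v')$ with
\begin{equation}\label{eq:cross}
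j \neq j' \quad\text{and}\quad H_j[v]=H_{j'}[v'].
\end{equation}

Suppose an adversary finds $t$ colliding inputs with probability $\delta$. Given a planted pair $(H,G)$, choose a uniform $j^* \in [M]$ and set $H_{j^*}=H$. Sample $h$ and all the other $\phi_j$, and run the adversary. The whole experiment has the distribution of Construction~\ref{cons:hash} and is independent of $j^*$. So with probability at least $(\delta-n^{-\omega(1)})/M$, the key is good and~\eqref{eq:cross} holds with $j=j^*$. In that case we know $\phi_{j'}$, and $(v,\phi_{j'}\circ v')$ is a claw of $(H,G)$. Then $\mathrm{Ext}$ outputs an embedding. Since $M=n^{O(1)}$, the hypothesis forces $\delta=n^{-\omega(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:width}}\label{sec:width}

We average over $H$ as in~\cite{BJRZ24}, and group monomials by isomorphism class as in~\cite{MWXY24}.

\begin{proof}
The monomials are orthonormal under $\mathbb Q$. Hence $\mathcal{LR}_t(H)^2 = \sum_\alpha(\E_{\mathbb P_H}\chi_\alpha)^2$, where the sum is over nonempty $\alpha$ of width at most $t$.

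Let $\alpha$ span a set $V(\alpha)$ of $a$ vertices. Conditioned on $\phi$, the mean of $\chi_\alpha$ is zero unless $V(\alpha) \subseteq \phi([k])$. Therefore
\[ \E_{\mathbb P_H}\chi_\alpha = \frac{1}{(n)_a}\sum_{\psi}\chi_{\psi(\alpha)}(H), \]
where $\psi$ ranges over injections $V(\alpha)\to[k]$. Square and average over $H$. A pair $\psi,\psi'$ contributes exactly when $\psi(\alpha)=\psi'(\alpha)$, so the result is $(k)_a|\mathrm{Aut}(\alpha)|/(n)_a^2$. There are $(n)_a/|\mathrm{Aut}(\alpha)|$ copies of $\alpha$ in $[n]$. Thus each isomorphism class on $a$ vertices contributes exactly
\begin{equation}\label{eq:class}
(k)_a/(n)_a \leq (k/n)^a
\end{equation}
to $\E_H\,\mathcal{LR}_t(H)^2$.

It remains to count the classes. A graph of treewidth at most $t$ is contained in a chordal graph with no clique larger than $t+1$. Order the vertices of that chordal graph so that the earlier neighbors of each vertex $x$ form a clique $B(x)$. Then $|B(x)| \leq t$. If $B(x)$ is nonempty, let its last vertex $p(x)$ be the parent of $x$. This defines a rooted forest in which $B(x) \subseteq B(p(x))\cup\{p(x)\}$. Every hyperedge consists of its last vertex $x$ and $r-1$ elements of $B(x)$.

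There are at most $4^a$ unlabeled rooted forests on $a$ vertices. Going down from the roots, each $B(x)$ can be chosen in at most $2^{t+1}$ ways. The hyperedges with last vertex $x$ can be chosen in at most $2^{\binom t{r-1}}$ ways. So there are at most $2^{(\binom t{r-1}+t+3)a}$ classes on $a$ vertices. A nonempty $\alpha$ has $a \geq r$, and hence
\[ \E_H\,\mathcal{LR}_t(H)^2 \leq \sum_{a \geq r}\theta^a \leq 2\theta^r. \qedhere \]
\end{proof}

The order of the width bound cannot be improved. There are at least $2^{\binom ar}/a!$ classes on at most $a$ vertices. By~\eqref{eq:class}, when $k=o(n)$ their total contribution is already unbounded for some $a=O((\log(n/k))^{1/(r-1)})$. These monomials have degree $D=O((\log(n/k))^{r/(r-1)})$, so $2^D \leq \Lambda^{O(1)}$. This is why the $2^{\tilde O(D)}$ heuristic gives no support to our assumptions. We know no way to evaluate the corresponding sums in time $n^{o(a)}$.

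\end{document}
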